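\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{A Short Stability Proof for Decentralized Control of the Laterally Coupled Multi-Loop Thermosyphon System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chain of $N$ thermosyphon loops that exchange momentum and heat is described by $N$ coupled Lorenz systems. Dey and Wu proved that large local proportional gains stabilize the chain globally, provided that the Rayleigh numbers are sufficiently close to one another. We give a shorter proof that does not need this proviso. When every loop is assigned the same energy function, the coupling terms become squares and can be discarded, and only the discriminant of a quadratic form in two variables remains to be checked. For all positive Rayleigh numbers and all nonnegative coupling constants, gains above the largest Rayleigh number make the origin globally exponentially stable. Under the same assumptions on the parameters, the same identity shows that the adaptive controller drives the physical states to zero with convergent gains. The explicit gain bounds in the original proof are also recovered.
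\end{abstract}

\noindent\textbf{Keywords:} Coupled Lorenz systems; Thermosyphon; Decentralized control; Adaptive gains; Lyapunov function

\section{Introduction}
A loop thermosyphon carries heat by natural convection, and its flow can become chaotic under strong heating. Loops placed side by side also exchange momentum and heat. Decentralized control seeks to bring all the loops to rest with controllers that each measure only their own loop.

The closed-loop model of Dey and Wu \cite[eq.~(2)]{DW} for a chain of $N$ loops is
\begin{equation}\label{sys}
\begin{cases}
\dot x_i=p\{y_i-x_i-\gamma_{i-1}(x_i-x_{i-1})-\gamma_i(x_i-x_{i+1})\},\\
\dot y_i=R_ix_i-x_iz_i-k_iy_i,\\
\dot z_i=x_iy_i-z_i-\eta_{i-1}(z_i-z_{i-1})-\eta_i(z_i-z_{i+1}),\qquad i=1,\dots,N.
\end{cases}
\end{equation}
In loop $i$, the state $x_i$ is a velocity, $y_i$ and $z_i$ are temperature modes, $R_i$ is the Rayleigh number, and $k_i$ is the feedback gain, which includes the natural damping of $y_i$. The constants $\gamma_i$ and $\eta_i$ measure momentum and heat exchange at the contact between loops $i$ and $i+1$. At the two ends, $\gamma_0=\gamma_N=\eta_0=\eta_N=0$.

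The two-loop model goes back to \cite{EKM}. Stabilization was studied for two loops in \cite{WBJS}, for three in \cite{An,DW3}, and for four in \cite{DW4}. As described in \cite{DW}, those proofs expand the principal minors of a Lyapunov matrix for each configuration. The only earlier result for \eqref{sys} with general $N$ that we know is that of Dey and Wu. Their main theorem \cite[Theorem~2.1]{DW} assumes uniform couplings $\gamma_i=\gamma\in(0,1)$ and $\eta_i=\eta\ge0$ for $1\le i<N$, together with
\begin{equation}\label{close}
\gamma\left(\frac{R_{\max}}{R_{\min}}-1\right)<1,
\qquad R_{\max}=\max_jR_j,\quad R_{\min}=\min_jR_j .
\end{equation}
It asserts that the origin is globally asymptotically stable once the gains exceed suitable lower bounds. Their Theorem~2.2 is the adaptive counterpart.

The proof in \cite{DW} gives $x_i^2$ the weight $R_i/p$ in the Lyapunov function. When neighboring weights differ, the momentum coupling contributes an indefinite form to the derivative, and most of the proof is spent controlling it. A $3N\times3N$ matrix is split into blocks, and diagonal dominance of the velocity part is deduced from \eqref{close} for interior and end loops. Then squares are completed and the products $x_ix_{i+1}$ are estimated. We use a single weight for all loops, even though their Rayleigh numbers differ. The indefinite form then never arises, and these steps become unnecessary.

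The ingredients are classical. For one loop and $c=1$, our function \eqref{V} is the textbook Lyapunov function of the Lorenz equations \cite[Section~9.2]{St}. That symmetric diffusive coupling dissipates a sum of suitable storage functions is a standard passivity argument, used to prove boundedness of networks in \cite{PN} and \cite[Proposition~2.1 and Remark~2.1]{STN}. The adaptive law is a local version of that of Byrnes and Willems \cite{BW}; see \cite{SRLR} for distributed versions. The quadratic gain term in the adaptive Lyapunov function is also standard and appears in \cite{DW}. Our contribution is to observe that a common weight makes the passivity argument apply to \eqref{sys}. No result from these works is needed in the proofs.

This observation has three consequences. First, the main theorem of \cite{DW} follows from one identity and one discriminant, without \eqref{close} and for any nonnegative coupling constants. Second, $R_{\max}$ is a lower bound that works for all the gains, whatever $N$ and those constants may be. Third, the adaptive theorem holds in the same generality; we finish its proof by monotonicity, in place of uniform continuity and Barb\u{a}lat's lemma. Section~\ref{sec:main} proves the two theorems and then compares the gain bounds with those of \cite{DW}. Section~\ref{sec:nl} treats negative and nonlinear thermal coupling subject to a lower bound, and Section~\ref{sec:end} concludes.

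\section{The Laterally Coupled $N$-Loop System}\label{sec:main}
Let $N\ge2$, and write $X=(x,y,z)\in\mathbb R^{3N}$. The standing assumptions in this section are
\begin{equation}\label{std}
p>0,\qquad R_i>0,\qquad \gamma_i\ge0,\qquad \eta_i\ge0 .
\end{equation}
They cover all parameters allowed in \cite[Theorems~2.1 and~2.2]{DW}.

\subsection{Global Stability with Fixed and Adaptive Gains}

\begin{theorem}\label{thm:fixed}
Assume \eqref{std} and fix any $c>0$. If
\begin{equation}\label{gain}
k_i>\frac{(c+R_i)^2}{4c},\qquad i=1,\dots,N,
\end{equation}
then the origin of \eqref{sys} is globally exponentially stable, and hence globally asymptotically stable. In particular, taking $c=R_{\max}$, it suffices that $k_i>R_{\max}$ for every $i$.
\end{theorem}

\begin{proof}
Put
\begin{equation}\label{V}
V=\frac12\sum_{i=1}^N\Big(\frac cp\,x_i^2+y_i^2+z_i^2\Big)
\end{equation}
and differentiate along \eqref{sys}. The cubic terms $\mp x_iy_iz_i$ cancel. The two terms containing $\gamma_i$ combine by $x_i(x_i-x_{i+1})+x_{i+1}(x_{i+1}-x_i)=(x_i-x_{i+1})^2$, and the two containing $\eta_i$ combine in the same way. Thus
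\begin{equation}\label{id}
\begin{split}
\dot V={}&-\sum_{i=1}^N\big[c\,x_i^2-(c+R_i)x_iy_i+k_iy_i^2+z_i^2\big]\\
&-\sum_{i=1}^{N-1}\big[c\,\gamma_i(x_i-x_{i+1})^2+\eta_i(z_i-z_{i+1})^2\big].
\end{split}
\end{equation}
The second sum is nonnegative. Each bracket in the first sum is a positive definite form in $(x_i,y_i,z_i)$, because $(c+R_i)^2<4ck_i$. Hence $\dot V\le-\alpha V$ for some $\alpha>0$. Since $V$ is a positive definite quadratic form, every solution exists for all $t\ge0$ and satisfies $|X(t)|\le Ce^{-\alpha t/2}|X(0)|$ with a fixed constant $C$.
\end{proof}

This completes the proof of the main theorem of \cite{DW}. For unknown parameters, Dey and Wu let the gains evolve from $k_i(0)=0$ according to
\begin{equation}\label{adapt}
\dot k_i=\beta_iy_i^2,\qquad \beta_i>0,\qquad i=1,\dots,N.
\end{equation}
We allow any initial gains.

\begin{theorem}\label{thm:adapt}
Assume \eqref{std}. Every solution of \eqref{sys}, \eqref{adapt} exists and is bounded for $t\ge0$, each $k_i(t)$ has a finite limit, and $X(t)\to0$. Moreover, the equilibrium $(X,k)=(0,k^*)$ is Lyapunov stable whenever $k^*$ satisfies \eqref{gain} for some $c>0$.
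\end{theorem}

\begin{proof}
Fix any such $c$ and $k^*$, and put $W=V+\sum_i(k_i-k_i^*)^2/(2\beta_i)$. The added term has derivative $\sum_i(k_i-k_i^*)y_i^2$, so $\dot W$ is the right side of \eqref{id} with $k^*$ in place of $k$. Therefore
\[
\dot W\le-\alpha V\le0
\]
for some $\alpha>0$. As $W$ is a positive definite quadratic form in $(X,k-k^*)$, this gives global existence, boundedness and Lyapunov stability. Now $W$ and the $k_i$ are monotone and bounded, so they converge, and hence so does $V$. Its limit is zero because $\alpha\int_0^\infty V\,dt\le W(0)$.
\end{proof}

Convergence of $X$ to zero with bounded gains is what the proof of \cite[Theorem~2.2]{DW} establishes under the name of global asymptotic stability. That statement has to be read in this way: every point $(0,k)$ is an equilibrium of \eqref{sys}, \eqref{adapt}, so the gains need not converge to a prescribed $k^*$.

\subsection{Comparison of the Gain Bounds}
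No bound depending only on $R_{\max}$ can improve on $k_i>R_{\max}$. Indeed, if all $R_i=R$ and all $k_i=\kappa<R$, then $x_i=y_i=\sqrt{R-\kappa}$, $z_i=R-\kappa$ is a nonzero equilibrium of \eqref{sys}.

Theorem~\ref{thm:fixed} cannot be obtained from the Lyapunov function of \cite{DW},
\[
V_R=\frac12\sum_{i=1}^N\Big(\frac{R_i}p\,x_i^2+y_i^2+z_i^2\Big).
\]
For example, take $N=2$, $\gamma_1=1/2$ and $(R_1,R_2)=(1,49)$. At $x=(7,1)$, $y=z=0$, one finds $\dot V_R=-98+126>0$, whatever the gains.

The statement of \cite[Theorem~2.1]{DW} asserts only that lower bounds exist, but its proof yields specific values \cite[eq.~(15)]{DW}, which for some loops can be smaller than those in \eqref{gain}. They are $R_i^2/m_i$, where
\[
m_i=R_i+\frac{\gamma_{i-1}}2(R_i-R_{i-1})+\frac{\gamma_i}2(R_i-R_{i+1})
\]
is the quantity written there as $d_i-q_{i-1}-q_i$. For uniform coupling, \eqref{close} gives $m_i\ge R_{\min}-\gamma(R_{\max}-R_{\min})>0$. So that these values are not lost, we include a condensed form of Dey and Wu's estimate. The two theorems above do not depend on it.

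\begin{proposition}\label{prop:DW}
Assume \eqref{std} and that every $m_i>0$. Then Theorems~\ref{thm:fixed} and~\ref{thm:adapt} also hold with \eqref{gain} replaced by $k_i>R_i^2/m_i$, $i=1,\dots,N$.
\end{proposition}

\begin{proof}
Repeat the computation of \eqref{id} with $V_R$. The momentum coupling at contact $i$ contributes to $-\dot V_R$ the product of $\gamma_i$ and
\[
(R_ix_i-R_{i+1}x_{i+1})(x_i-x_{i+1})
=\frac{R_i+R_{i+1}}2(x_i-x_{i+1})^2+\frac{R_i-R_{i+1}}2(x_i^2-x_{i+1}^2).
\]
Discarding the first term on the right leaves
\begin{equation}\label{idR}
\dot V_R\le-\sum_{i=1}^N\big[m_ix_i^2-2R_ix_iy_i+k_iy_i^2+z_i^2\big]-\sum_{i=1}^{N-1}\eta_i(z_i-z_{i+1})^2 .
\end{equation}
The brackets are positive definite when $R_i^2<m_ik_i$. Both proofs now apply with $V_R$ and \eqref{idR} in place of $V$ and \eqref{id}.
\end{proof}

\section{Stability under Nonlinear Thermal Coupling}\label{sec:nl}
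Following \cite[Section~3]{DW}, replace $\eta_i$ in \eqref{sys} by $g(z_i-z_{i+1})$ for $1\le i<N$. We take $g:\mathbb R\to\mathbb R$ even and locally Lipschitz; it may be a negative constant. The threshold below is due to Dey and Wu. They impose it on a compact set, whereas we impose it uniformly on $\mathbb R$ because the initial state is arbitrary.

\begin{corollary}
Let $p>0$, $R_i>0$, $\gamma_i\ge0$ and $\lambda_N=2+2\cos(\pi/N)$. If $\inf_{\mathbb R}g>-1/\lambda_N$, then Theorems~\ref{thm:fixed} and~\ref{thm:adapt} and Proposition~\ref{prop:DW} remain valid with the thermal coupling $g$.
\end{corollary}

\begin{proof}
The coefficients $\eta_i$ were never differentiated, so \eqref{id} and \eqref{idR} still hold. Choose $0\le\mu<1/\lambda_N$ with $g\ge-\mu$. The matrix of the form $\sum_{i<N}(z_i-z_{i+1})^2$ is the Laplacian of a path, whose eigenvalues are $2-2\cos(j\pi/N)$ for $0\le j<N$ \cite[Section~1.4]{BH}. The largest is $\lambda_N$, so
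\[
\sum_{i=1}^Nz_i^2+\sum_{i=1}^{N-1}g(z_i-z_{i+1})\,(z_i-z_{i+1})^2\ge(1-\mu\lambda_N)\sum_{i=1}^Nz_i^2 .
\]
The terms in $z$ are thus still bounded below by a positive multiple of $|z|^2$, which is all that the proofs require of them.
\end{proof}

\section{Conclusions}\label{sec:end}
The closeness condition \eqref{close} and the matrix analysis in \cite{DW} both come from weighting each velocity by its own Rayleigh number. With a common weight, nonnegative coupling only dissipates energy, and stability of the chain follows from one discriminant inequality per loop. The resulting identity \eqref{id} gives both the fixed-gain and the adaptive theorem for arbitrary positive Rayleigh numbers.

\end{document}
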